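# The Price of One Pass: Exponential Lower Bounds for MUD under Spiked Gaussian Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The MUD optimizer replaces the polar factor in Muon by $p$ triangular whitening passes, with $p=1$ by default. We show that stopping after so few passes can cost an exponential factor in training. The setting is a $k\times d$ weight matrix, $k\le d$, with additive Gaussian gradient noise. The noise rows are independent, and their covariance has $r$ eigenvalues $1/r$ and all others $1/d$. The row order is fixed, and there is no weight decay. For every loss with $L$-Lipschitz gradient, every momentum $\beta<1$, and every deterministic step-size schedule, one-pass MUD started away from a stationary point $W_\star$ satisfies
$$\limsup_{t\to\infty}\ t\,\mathbb E\|W_t-W_\star\|_F^2\ \ge\ c\,(1-\beta)^4L^{-2}d^{-6}\,e^{ck/r}.$$
Under the same noise, Muon with the exact polar factor attains $O(k^2)$ on the isotropic quadratic. If $r\le\sqrt k$ and $d$ is polynomial in $k$, the lower bound stays superpolynomial for up to $c\log k/\log\log k$ passes. Without momentum, we also give a least-squares problem on which Muon halves the expected loss in $O(\sqrt k)$ steps, while one-pass MUD with bounded step sizes needs $e^{\Omega(k)}$.

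**Keywords:** MUD, Muon, Gauss–Seidel, stochastic optimization, lower bounds

## 1 Introduction

Matrix-aware optimizers are motivated by gradients that concentrate on a few directions. Muon removes this imbalance by replacing each momentum matrix with an approximation of its polar factor (Jordan et al., 2024). The approximation is computed at every step, so it matters how crude it can be.

Southworth and Thomas (2026) propose a particularly cheap substitute, MomentUm Decorrelation (MUD). One pass solves a system with the lower triangle of the row Gram matrix and normalizes the rows of the result. They relate this to symmetric Gauss–Seidel preconditioning and prove that repeated passes converge quadratically near an orthonormal matrix. In most of their transformer experiments, a single pass gives the best wall-clock time. Their analysis concerns only the inner iteration. The natural improvement would be a training guarantee for one or a few passes, comparable to what holds for Muon.

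For Muon itself, much is known. Constant steps can prevent convergence on quadratics (Gonon et al., 2026), and so can skewed noise (Do et al., 2026). The effect of anisotropic or structured noise is analyzed by Paquette et al. (2026) and Chen et al. (2026). Closest to the present setting, Xie (2026) compares the mean response of the polar map with the noise it injects near an optimum, including the effect of momentum. Truncating Muon's Newton–Schulz iteration can even speed up convergence (Shulgin et al., 2026). These results concern the polar map and its polynomial approximations, which treat all rows alike.

A MUD pass instead applies a different product of projections to each row, as in the Kaczmarz method. Steinerberger (2021) showed that independent random projections damp large singular directions geometrically in expectation. In a linear solver the damped vector is the error. In MUD it is the gradient, so the same mechanism may erase information. That calculation does not apply directly, because MUD renormalizes each row and its later passes use dependent projections.

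This paper proves that the information is indeed lost, and that no few-pass guarantee with polynomial constants is possible. Section 2 sets up the spiked Gaussian noise model. Section 3 proves a deterministic estimate: averaged over the signs of a well-conditioned bulk component, late rows of the MUD update are exponentially small (Theorem 3). Section 4 turns this into two lower bounds on training. The first is a finite-time separation from Muon on a least-squares problem, for one pass and no momentum (Theorem 5). The second bounds the constant in the $1/t$ rate for every loss with Lipschitz gradient, every momentum, and every deterministic schedule (Theorem 7). For one pass it is exponential in $k/r$, the number of rows per dominant feature. Thus the bound is strongest when the noise is closest to low rank.

## 2 MUD under gradient noise

### 2.1 Stochastic model

Let $12\le k\le d$ and $1\le r\le k/2$. Fix $U\in\mathbb R^{d\times r}$ with orthonormal columns, which span the *dominant features*, and put
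$$\Sigma=\tfrac1r\,UU^T+\tfrac1d\,(I-UU^T).\tag{1}$$
The dominant features carry at least half of the variance, and $\operatorname{tr}\Sigma\le2$. The matrices $\Xi,\Xi_0,\Xi_1,\dots\in\mathbb R^{k\times d}$ are independent and have independent $N(0,\Sigma)$ rows.

Given a loss $f$, a momentum $\beta\in[0,1)$, step sizes $\eta_t\ge0$, and an update map $\Phi$, the optimizer is
$$G_t=\nabla f(W_t)+\Xi_t,\quad V_t=\beta V_{t-1}+G_t,\quad M_t=G_t+\beta V_t,\quad W_{t+1}=W_t-\eta_t\Phi(M_t),\tag{2}$$
with $V_{-1}=0$ and deterministic $W_0$. Shape-dependent scaling is absorbed in $\eta_t$. Arithmetic is exact, and weight decay, clipping and stabilizing offsets are omitted. Each $M_t$ has full row rank almost surely. *Muon* always means the exact polar map $\Phi(M)=(MM^T)^{-1/2}M$.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The operators $\operatorname{tril}$ and $\operatorname{stril}$ take the lower and strictly lower triangular parts. Conditional expectation given $\Xi_0,\dots,\Xi_{t-1}$ is written $\mathbb E_t$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

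### 2.2 MUD as a product of projections

Let $M$ have full row rank, and let $\hat M$ be $M$ with its rows $m_j^T$ scaled to unit vectors $\hat m_j^T$. One pass computes
$$T=\operatorname{tril}(\hat M\hat M^T),\qquad X=T^{-1}\hat M,$$
and returns $X$ with its rows $x_j^T$ normalized. The composition of $p$ passes is $\Phi_p$, and MUD$p$ is (2) with $\Phi=\Phi_p$. This agrees with the reference code of Southworth and Thomas (2026). The following facts express the classical relation between Gauss–Seidel and successive projections (Björck and Elfving, 1979; Ruhe, 1983).

**Proposition 1 (Projection form).** *Let $P_j=I-\hat m_j\hat m_j^T$.*

*(a) $x_j=P_1\cdots P_{j-1}\hat m_j$.*

*(b) $T+T^T\succeq I$ and $\|X\|\le1$.*

*(c) If $\hat m_j$ has distance $\delta$ from the span of the earlier rows, then $\delta\le\|x_j\|\le1$ in this pass and in every later pass.*

*(d) Row $j$ of $\Phi_p(M)$ depends only on the first $j$ rows of $M$. Moreover, $\Phi_p(\lambda SMO)=S\Phi_p(M)O$ for $\lambda>0$, diagonal sign matrices $S$, and orthogonal $O$.*

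*Proof.* Forward substitution gives $x_j=(I-\sum_{l<j}x_l\hat m_l^T)\hat m_j$. Multiplying the bracket on the right by $P_j$ produces the bracket for $j+1$. This proves (a), and (d) follows.

For (b), use $T+T^T=I+\hat M\hat M^T$ and $TT^T=\hat M\hat M^T+(T-I)(T-I)^T$.

For (c), $x_j-\hat m_j$ lies in the span of the earlier rows, and a pass preserves these spans. Hence $\delta\le\|x_j\|\le1$, and the distance after normalization is $\delta/\|x_j\|\ge\delta$. ∎

## 3 Loss of the dominant features

The argument flips the signs of blocks of rows. A late output row is then close to a low-degree polynomial in the relative signs of consecutive blocks. The information that the optimizer needs lies in its coefficient of highest degree. This is the parity argument familiar from the polynomial method (Beals et al., 2001).

### 3.1 Low-degree approximation

For a matrix-valued function $F$ on $\{\pm1\}^n$ and $\alpha\ge0$, define
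$$|F|=\max_\zeta\|F(\zeta)\|,\qquad [F]_\alpha=\min\Big\{\sum_{\ell=0}^n e^{\alpha\ell}|F_\ell|\ :\ F=\sum_{\ell=0}^nF_\ell,\ \deg F_\ell\le\ell\Big\}.$$
The norm $[\cdot]_\alpha$ dominates $|\cdot|$ and is nondecreasing in $\alpha$. It is submultiplicative and invariant under transposition. Polynomials of degree less than $n$ are orthogonal to $\zeta_1\cdots\zeta_n$, so for uniform $\zeta$,
$$\big\|\mathbb E_\zeta[\zeta_1\cdots\zeta_nF(\zeta)]\big\|\le e^{-\alpha n}[F]_\alpha.\tag{3}$$
The next lemma parallels the classical fact that exponential off-diagonal decay survives matrix inversion at a reduced rate (Demko et al., 1984; Jaffard, 1990).

**Lemma 2 (Inversion and normalization).** *Suppose $\alpha>0$ and $[F]_\alpha\le H$, where $H\ge3$.*

*(a) If $|F|\le1$, then $[F]_{\alpha/\log H}\le9$.*

*(b) Suppose $F$ is square and $|F|\le1-g$, where $0<g\le1$. Put $\alpha'=g\alpha/(4\log(8H/g))$. Then $[(I-F)^{-1}]_{\alpha'}$ and $[(I-F)^{-1/2}]_{\alpha'}$ are at most $2/g$.*

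*Proof.* Let $0<\epsilon,\theta\le1$. Split an optimal decomposition at $\ell_0=\alpha^{-1}\log(H/\epsilon)$. The terms with $\ell>\ell_0$ have total supremum norm at most $\epsilon$, and total $\theta\alpha$-weighted norm at most $e^{\theta\alpha\ell_0}\epsilon$. The other terms sum to a polynomial of degree at most $\ell_0$ and supremum norm at most $|F|+\epsilon$. Thus
$$[F]_{\theta\alpha}\le(H/\epsilon)^\theta(|F|+2\epsilon).$$
For (a), take $\epsilon=1$ and $\theta=1/\log H$. For (b), take $\epsilon=g/8$, which gives $[F]_{\alpha'}\le e^{g/4}(1-3g/4)\le1-g/2$. The power series of both functions have coefficients in $[0,1]$, and summing them proves the claim. ∎

### 3.2 Analysis

Consider a matrix with $i\ge3$ rows, written as $M=AU^T+Z$ with $ZU=0$. The matrix $A$ holds the dominant features and $Z$ the bulk. Fix $\kappa\ge2$. Call an interval $\mathcal J$ of row indices a *screen* if the corresponding rows of $A$ satisfy
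$$A_{\mathcal J}^TA_{\mathcal J}\succeq\kappa^{-2}I_r,\qquad\|\operatorname{stril}(A_{\mathcal J}A_{\mathcal J}^T)\|\le\kappa.$$
When $r=1$, any single row with $|a_j|\ge1/\kappa$ is a screen.

**Theorem 3 (Exponential screening).** *Suppose that*
$$ZZ^T\succeq\kappa^{-2}I,\qquad\|\operatorname{tril}(ZZ^T)\|\le\kappa,\tag{4}$$
*and that $\{1,\dots,i-1\}$ contains $n$ disjoint screens. Let $S$ be a uniformly random diagonal sign matrix. Then*
$$\big\|\mathbb E_S\,e_i^T\Phi_1(AU^T+SZ)\big\|\le9\exp(-n\kappa^{-C}).$$
*If also every row of $M$ has norm at most $\kappa$, then for every $p\ge1$,*
$$\big\|\mathbb E_S\,e_i^T\Phi_p(AU^T+SZ)\big\|\le9\exp\big(-n(\kappa\log i)^{-Cp}\big).$$

*Proof.* The case $n=0$ is trivial. Let $b_1<\dots<b_n$ be the first indices of the screens.

*Step 1: reduction to parity.* For $\zeta\in\{\pm1\}^n$, put
$$\epsilon_j=\prod_{\nu:\,b_\nu\le j}\zeta_\nu,\qquad S_\zeta=\operatorname{diag}(\epsilon_j),\qquad M(\zeta)=S_\zeta AU^T+Z.$$
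Since $AU^T+S_\zeta Z=S_\zeta M(\zeta)$, Proposition 1(d) gives
$$e_i^T\Phi_p(AU^T+S_\zeta Z)=\zeta_1\cdots\zeta_n\;e_i^T\Phi_p(M(\zeta)).$$
The hypotheses are invariant under $Z\mapsto SZ$, and $S_\zeta S$ has the law of $S$. By (3), it therefore suffices to prove $[e_i^T\Phi_p(M(\zeta))]_\alpha\le9$, with $\alpha=\kappa^{-C}$ in the first case and $\alpha=(\kappa\log i)^{-Cp}$ in the second.

Let $R(\omega)=I+(\omega-1)UU^T$. Row $j$ of $M(\zeta)$ is $R(\epsilon_j)m_j$, and its projection is $R(\epsilon_j)P_jR(\epsilon_j)$. By Proposition 1(a), the first triangular solve has rows $y_j(\zeta)/\|m_j\|$, where
$$y_j(\zeta)=R_1P_1R_2P_2\cdots P_{j-1}R_j\,m_j.\tag{5}$$
Here $R_{b_\nu}=R(\zeta_\nu)$, and $R_l=I$ at all other indices. Formula (5) is a multilinear polynomial in $\zeta$, so it also makes sense for complex arguments.

*Step 2: an estimate at complex signs.* Put $\rho^2=1+1/(8\kappa^6)$. Evaluate (5) at $\omega\zeta$, where $|\omega|=\rho$, and call the result $y$. Define the intermediate vectors by $v_j=m_j$ and
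$$v_l=P_lR_{l+1}v_{l+1}=R_{l+1}v_{l+1}+s_lm_l\qquad(l<j),$$
so that $y=R_1v_1$. Set $s_j=1$, $s_l=0$ for $l>j$, and $w_l=U^Tv_l$.

The maps $R_l$ do not change bulk components. The bulk component of $v_l$ is therefore $\sum_{l'\ge l}s_{l'}z_{l'}$, and that of $y$ is $Z^Ts$. In particular, $\|s\|\le\kappa\|y\|$.

For $l<j$ we have $m_l^Tv_l=0$, which reads
$$a_l^Tw_l=-\big(\operatorname{tril}(ZZ^T)^Ts\big)_l.$$
Let $\mathcal J\subset\{1,\dots,j-1\}$ be a screen with first index $b$. For $l\in\mathcal J$, no nontrivial $R$ acts between $v_l$ and $v_b$, so $w_b=w_l+\sum_{b\le l'<l}s_{l'}a_{l'}$. Together these give
$$A_{\mathcal J}w_b=\operatorname{stril}(A_{\mathcal J}A_{\mathcal J}^T)\,s_{\mathcal J}-\big(\operatorname{tril}(ZZ^T)^Ts\big)_{\mathcal J}.$$
Summing over the disjoint screens contained in $\{1,\dots,j-1\}$ yields
$$\sum_b\|w_b\|^2\le4\kappa^4\|s\|^2\le4\kappa^6\|y\|^2.\tag{6}$$
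This derivation is valid for every complex $\omega$.

Projections do not increase norms, and $R_b$ increases the squared norm by $(\rho^2-1)\|w_b\|^2$. At most one screen contains $j$. Its factor $R_b$ is the first nontrivial one applied, and it has norm $\rho$. Hence
$$\|y\|^2\le\rho^2\|m_j\|^2+(\rho^2-1)\sum_b\|w_b\|^2\le2\|m_j\|^2+\tfrac12\|y\|^2,$$
and $\|y\|\le2\|m_j\|$. By Cauchy's estimate in $\omega$, the homogeneous part of $y_j$ of degree $\ell$ has supremum norm at most $2\rho^{-\ell}\|m_j\|$. With $\alpha_0=\frac12\log\rho\ge c\kappa^{-6}$, it follows that
$$[y_j]_{\alpha_0}\le C\kappa^6\|m_j\|.\tag{7}$$

*Step 3: one pass.* Take $j=i$. Every screen now precedes $j$, and $v=v_{b_n}$ does not depend on $\omega$ or $\zeta$. Starting the preceding estimate from $v$ gives $\|y\|\le2\|v\|$, so $[y_i]_{\alpha_0}\le C\kappa^6\|v\|$.

By (4), $\|Z\|^2\le2\kappa$. At $\omega=1$, inequality (6) therefore gives
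$$\|y_i\|^2\le\|v\|^2\le\|w_{b_n}\|^2+\|Z\|^2\|s\|^2\le6\kappa^6\|y_i\|^2.$$
Thus $F=1-y_i^Ty_i/\|v\|^2$ satisfies $|F|\le1-1/(6\kappa^6)$ and $[F]_{\alpha_0}\le\kappa^C$. The output row is $(1-F)^{-1/2}y_i/\|v\|$. Lemma 2(b), followed by Lemma 2(a), bounds its norm $[\cdot]_\alpha$ by $9$ for some $\alpha\ge\kappa^{-C}$.

*Step 4: several passes.* Put $\Gamma=\kappa\log i\ge2$. Each normalized row of $M(\zeta)$ has distance at least $\kappa^{-2}$ from the span of the earlier rows, as one sees by projecting onto the bulk. By Proposition 1, the matrix $X$ of every pass has $|X|\le1$ and row norms in $[\kappa^{-2},1]$. For the first pass, (7) gives $[X]_{\alpha_0}\le Ci\kappa^6$. Lemma 2(a) then gives $[X]_\alpha\le9$ with $\alpha\ge\Gamma^{-C}$.

Suppose $[X]_\alpha\le9$ in some pass. Perform three operations, each of which reduces $\alpha$ by a factor of at most $\Gamma^C$.

1. Apply Lemma 2(b) to $F=I-\operatorname{diag}(XX^T)$, with $H=82$ and $g=\kappa^{-4}$. The output $Q=(I-F)^{-1/2}X$ of this pass then satisfies $[Q]_\alpha\le\Gamma^C$.

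2. Let $T=\operatorname{tril}(QQ^T)$. The standard dyadic splitting of the lower triangle gives $\|\operatorname{tril}Y\|\le(1+\lceil\log_2i\rceil)\|Y\|$, so $[T]_\alpha\le H:=\Gamma^C$. Put $F=I-T/(2H^2)$. Since $T+T^T\succeq I$, we have $F^TF\preceq(1-1/(4H^2))I$. Apply Lemma 2(b) with $g=1/(8H^2)$ to obtain $[T^{-1}]_\alpha\le8$.

3. The next matrix $X^+=T^{-1}Q$ has $[X^+]_\alpha\le\Gamma^C$ and $|X^+|\le1$. Apply Lemma 2(a) to restore $[X^+]_\alpha\le9$.

The constants are the same in every pass. In pass $p$, stop after operation 1 and apply Lemma 2(a) to the last row of $Q$. This leaves $\alpha\ge\Gamma^{-Cp}$. ∎

### 3.3 Gaussian noise

Two standard estimates verify the hypotheses of Theorem 3. The smallest singular value of a standard Gaussian $N\times m$ matrix, $N\ge m$, is below $\sqrt N-\sqrt m-s$ with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001). For a standard Gaussian vector $g$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
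$$\mathbb P\big(|g^THg-\operatorname{tr}H|>s\big)\le2\exp\big(-c\min\{s^2/\|H\|_F^2,\ s/\|H\|\}\big).$$

Let $Y$ have independent $N(0,1/q)$ entries, at most $4q$ rows, and at most $q$ columns. For unit vectors $x,y$, the matrix $\operatorname{tril}(xy^T)$ has Frobenius norm and absolute trace at most one. Hence $x^T\operatorname{tril}(YY^T)y$ is a Gaussian quadratic form with $|\operatorname{tr}H|\le1$, $\|H\|_F^2\le1/q$ and $\|H\|\le1/q$. A union bound over two $\frac14$-nets, each of size at most $9^{4q}$, gives
$$\mathbb P\big(\|\operatorname{tril}(YY^T)\|>C\big)\le e^{-5q}.$$
The same holds for $\operatorname{stril}$.

Write the first $i\le d/4$ rows of $\Xi$ as $AU^T+Z$. The matrices $A$ and $Z$ are independent. For an absolute constant $\kappa_0\ge2$, the estimates above imply two facts.

- **(G1)** Condition (4) holds with $\kappa=\kappa_0$, except with probability $2e^{-cd}$.
- **(G2)** Disjoint blocks of $4r$ consecutive rows are screens for $\kappa_0$ independently, each with probability at least $1-e^{-r/8}-e^{-5r}\ge1/10$.

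For a sufficiently large absolute constant $C_0\ge1$, define
$$\Lambda_1=\frac kr,\qquad\Lambda_p=\max_{\tau\ge1}\ \min\Big\{\tau r,\ \frac kr\,(\tau\log k)^{-C_0p}\Big\}\quad(p\ge2).\tag{8}$$
Fix $i=\lfloor k/4\rfloor$ and a unit vector $u$ in the range of $U$. Consider the single update coordinate $\phi(M)=e_i^T\Phi_p(M)u$. Its *variance* and its *gain* are
$$v=\mathbb E\,\phi(\Xi)^2,\qquad\gamma=\|\nabla h(0)\|_F,\quad\text{where } h(D)=\mathbb E\,\phi(\Xi+D).\tag{9}$$

**Corollary 4 (Small gain, persistent noise).** *For every $p\ge1$, $\gamma^2\le Cd^2e^{-c\Lambda_p}$ and $v\ge d^{-4}$.*

*Proof.* Let $\xi_j^T$ be the rows of $\Xi$. Differentiating the Gaussian density gives $\nabla h(0)=\mathbb E[\phi(\Xi)\,\Xi\Sigma^{-1}]$. Changing the sign of a row other than $i$ preserves both $\phi$ and the law of $\Xi$. So does reflecting along an eigenvector of $\Sigma$ orthogonal to $u$. Only one coordinate survives, and
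$$\gamma=r\,\big|\mathbb E[\phi(\Xi)\,\xi_i^Tu]\big|.$$

By (G1), (G2) and a binomial tail bound, (4) holds and at least $ck/r$ disjoint screens precede row $i$, except with probability $Ce^{-ck/r}$. For $p\ge2$, take the maximizing $\tau$ in (8), and require also that the first $i$ rows have norm at most $\kappa=C\sqrt\tau\ge\kappa_0$. By Hanson–Wright, this excludes a further probability of at most $ke^{-\tau r}$.

The resulting event and the law of $(A,Z)$ are invariant under $Z\mapsto SZ$, and $\xi_i^Tu$ depends only on $A$. Apply Theorem 3 on the event and Cauchy–Schwarz off it. This gives $\gamma\le C\sqrt{rk}\,e^{-c\Lambda_p}$.

For the variance, let $q^T=e_i^T\Phi_p(\Xi)$. Take a unit vector $w$ with $U^Tw=0$, and put $v'=\mathbb E(q^Tw)^2$. Proposition 1(d) and $\|q\|=1$ give $rv+(d-r)v'=1$.

Now rotate all rows of $\Xi$ in the $(u,w)$-plane, and differentiate $\mathbb E[(q^Tu)(q^Tw)]$ at angle zero. Computing the derivative once by equivariance and once from the density of the first $i$ rows gives
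$$|v'-v|=(d-r)\,\Big|\mathbb E\Big[(q^Tu)(q^Tw)\sum_{j\le i}(\xi_j^Tu)(\xi_j^Tw)\Big]\Big|\le\sqrt{v}\,\sqrt{id}.$$
If $v>1/(2d)$, there is nothing to prove. Otherwise $v'-v=(1-dv)/(d-r)\ge1/(2d)$, so $v\ge1/(4id^3)\ge d^{-4}$. ∎

## 4 Lower bounds on training

Theorem 5 applies screening along an entire trajectory. Proposition 6 then shows that a small gain limits the convergence rate on any loss with Lipschitz gradient, which yields Theorem 7. Proposition 8 gives the comparison with Muon.

### 4.1 A least-squares problem

**Theorem 5 (Finite-time separation).** *Let $r=1$, $U=u$, $d\ge4k$, $\beta=0$ and $W_0=0$. Let $f(W)=\frac12\|Wu-10\cdot\mathbf 1\|^2$, so that $f(W_0)=50k$.*

*(a) For MUD1 with any step sizes $\eta_t\in[0,\bar\eta]$, which may depend on $\Xi_0,\dots,\Xi_{t-1}$,*
$$\mathbb Ef(W_t)\ge50k-C\log(2+\bar\eta t)\qquad\text{for all }t.$$

*(b) For Muon with $\eta_t=1$, $\mathbb Ef(W_t)\le19k$ at $t=\lceil8\sqrt k\rceil$.*

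*Proof.* Put $\delta_t=W_tu-10\cdot\mathbf 1$. Then $M_t=au^T+Z$, where $a=\delta_t+\Xi_tu$ and $Z$ is the bulk part of $\Xi_t$.

(a) Given the past, the entries of $a$ are independent Gaussians of variance one, and they are independent of $Z$. Whatever their means, each has modulus at least $1/2$ with probability at least $1/2$. Hence $ci$ screens precede row $i$, except with probability $Ce^{-ci}$. Theorem 3, (G1) and the sign symmetry of $Z$ give
$$|\mathbb E_t\,e_i^T\Phi_1(M_t)u|\le Ce^{-ci}\qquad(1\le i\le k).$$
Therefore $y_i=\mathbb E(W_tu)_i$ satisfies $|y_i|\le C\bar\eta te^{-ci}$. By Jensen's inequality,
$$\mathbb Ef(W_t)\ge\tfrac12\sum_i(10-y_i)^2\ge50k-10\sum_i\min\{5,\,C\bar\eta te^{-ci}\}.$$
The last sum is at most $C\log(2+\bar\eta t)$.

(b) Let $Q$ be the polar factor of $M_t$. Then $\|Qu\|\le1$ and
$$a^TQu=a^T(M_tM_t^T)^{-1/2}a\ge\frac{\|a\|^2}{\|a\|+\|Z\|}\ge\|a\|-\|Z\|.$$
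We have $\mathbb E_t\|a\|\ge\|\delta_t\|\ge10\sqrt k-t$. Both $\mathbb E\|Z\|$ and $\mathbb E\|\Xi_tu\|$ are at most $\sqrt k$. Thus $\mathbb E_t\,\delta_t^TQu\ge8\sqrt k-t$. Summing the inequalities $\|\delta_{t+1}\|^2\le\|\delta_t\|^2-2\delta_t^TQu+1$ gives
$$\mathbb E\|\delta_t\|^2\le36k+(t-8\sqrt k)^2.\qquad∎$$

### 4.2 General losses and momentum

Let $\nabla f$ be $L$-Lipschitz in the Frobenius norm, with $L>0$. Let $\nabla f(W_\star)=0$ and $W_0\ne W_\star$, and let the step sizes be deterministic. Convexity of $f$ and monotonicity of the schedule are not assumed. Define
$$K=\limsup_{t\to\infty}\ t\,\mathbb E\|W_t-W_\star\|_F^2\in[0,\infty].$$

**Proposition 6 (Gain limits the rate).** *For MUD$p$, with $v$ and $\gamma$ as in (9),*
$$K\ge\frac{(1-\beta)^4\,v}{16L^2\gamma^2}.$$

*Proof.* Put $b=L\sqrt K/(1-\beta)$ and $\sigma=(1-\beta)\sqrt v$. Suppose, for a contradiction, that $K<\infty$ and $\gamma b<\sigma/4$. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to large times, and may depend on the problem and the schedule.

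Let $c_0=1+\beta$, $c_j=\beta^{j+1}$ for $j\ge1$, and $c_j=0$ for $j<0$. Then $M_t=\sum_{s\ge0}c_{t-s}G_s$ and $\sum_jc_j=1/(1-\beta)$. Put $\nu_t^2=\sum_{j\le t}c_j^2$, so that $1\le\nu_t\le1/(1-\beta)$. Write
$$M_t/\nu_t=N_t+B_t,\qquad N_t=\nu_t^{-1}\sum_sc_{t-s}\Xi_s,\qquad B_t=\nu_t^{-1}\sum_sc_{t-s}\nabla f(W_s).$$
The matrix $N_t$ has the law of $\Xi$. The matrix $B_t$ is determined by $\Xi_0,\dots,\Xi_{t-1}$, and $(\mathbb E\|B_t\|_F^2)^{1/2}\le(b+o(1))t^{-1/2}$. Since $\|W_{t+1}-W_t\|_F=\eta_t\sqrt k$, we also have $\eta_t\to0$.

Let $x_t=e_i^T(W_t-W_\star)u$. For a time interval $\mathcal I=[t,t')$, put $e_{\mathcal I}=(\sum_{s\in\mathcal I}\eta_s^2)^{1/2}$ and split the motion as
$$x_t-x_{t'}=Y_{\mathcal I}+\Delta_{\mathcal I},\qquad Y_{\mathcal I}=\sum_{s\in\mathcal I}\eta_s\phi(N_s),\qquad\Delta_{\mathcal I}=\sum_{s\in\mathcal I}\eta_s\delta_s,$$
where $\delta_s=\phi(N_s+B_s)-\phi(N_s)$.

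Finally, set $N_s^-=\mathbb E_sN_s$ and $\psi_s(D)=\mathbb E\,\phi(D+c_0\Xi/\nu_s)$. The $\psi_s$ are Gaussian convolutions of a bounded function. Their first and second derivatives are bounded uniformly in $s$.

*Step 1: the noise term.* Let $Y=\sum_s\theta_s\phi(N_s)$, where $\theta\ge0$ is square summable and equals $\eta$ on $\mathcal I$. We claim that
$$\|Y\|_{L^4}=O(\|\theta\|_{\ell^2}),\qquad\|(\mathbb E_{t'}-\mathbb E_t)Y\|_{L^2}\ge\sigma e_{\mathcal I}.\tag{10}$$
It suffices to treat finite sums.

Since $\phi$ is odd, $\phi(N_s)=\sum_{j=0}^s(\mathbb E_{s-j+1}-\mathbb E_{s-j})\phi(N_s)$. The term $j=0$ is bounded by $2$. For $j\ge1$ the term is $O(\beta^j)$ in $L^4$, because $\mathbb E_s\phi(N_s)=\psi_s(N_s^-)$ is $O(\beta^j)$-Lipschitz in $\Xi_{s-j}$. For fixed $j$, these terms are martingale differences in $s$. Apply the inequality $\|\sum d_s\|_{L^4}\le C(\sum\|d_s\|_{L^4}^2)^{1/2}$ for martingale differences (Burkholder, 1973) and sum over $j$. This proves the first claim.

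For the second, let $v_m$ be the squared norm of the degree-$m$ Hermite component of $\phi$, so that $\sum_{m\ge1}v_m=v$. Mehler's formula gives
$$\mathbb E\big[\mathbb E_t\phi(N_s)\,\mathbb E_t\phi(N_{s'})\big]=\sum_{m\ge1}v_m\,\varrho_t(s,s')^m,\qquad\varrho_t(s,s')=\frac{\sum_{0\le j<t}c_{s-j}c_{s'-j}}{\nu_s\nu_{s'}}.$$
The numbers $\varrho_t$ are nonnegative and nondecreasing in $t$. Hence every pair $(s,s')$ contributes a nonnegative amount to $\|\mathbb E_{t'}Y\|_{L^2}^2-\|\mathbb E_tY\|_{L^2}^2$. For $s\in\mathcal I$ we have $\varrho_{t'}(s,s)=1$ and $1-\varrho_t(s,s)\ge c_0^2/\nu_s^2\ge(1-\beta)^2$. Keeping only these diagonal terms proves (10).

*Step 2: the feedback term.* We claim that, uniformly in $t<t'\le2t$, one can write $\Delta_{\mathcal I}=\Delta'+\Delta''$ with
$$\|\Delta'\|_{L^2}\le\big(\gamma b+o(1)+O(e_{\mathcal I})\big)e_{\mathcal I},\qquad\|\Delta''\|_{L^{4/3}}=o(1)\,e_{\mathcal I}.\tag{11}$$
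Put $J_s=\nabla\psi_s(N_s^-)$. Then $\mathbb EJ_s=\nabla h(0)$, and $\mathbb E_s\delta_s=\psi_s(N_s^-+B_s)-\psi_s(N_s^-)$. Taylor expansion gives
$$\delta_s=(\delta_s-\mathbb E_s\delta_s)+\langle\nabla h(0),B_s\rangle+\langle J_s-\mathbb EJ_s,B_s\rangle+O\big(\min\{\|B_s\|_F,\|B_s\|_F^2\}\big).$$
We bound the contribution of each of the four terms to $\Delta_{\mathcal I}$.

The first term is a martingale difference. Also $\|\delta_s\|_{L^2}\to0$, because $\phi$ is bounded and continuous at full-rank matrices, $N_s$ has a fixed law, and $B_s\to0$ in probability. The contribution is $o(1)e_{\mathcal I}$ in $L^2$.

The second term contributes at most $(\gamma b+o(1))\sum_{\mathcal I}\eta_ss^{-1/2}\le(\gamma b+o(1))e_{\mathcal I}$ in $L^2$.

For the third term, write $J_s-\mathbb EJ_s=\sum_{j=1}^sJ_{s,j}$, where $J_{s,j}=(\mathbb E_{s-j+1}-\mathbb E_{s-j})J_s$. The bound on the second derivatives of $\psi_s$ gives $\|J_{s,j}\|_F=O(\beta^j(1+\|\Xi_{s-j}\|_F))$. For fixed $j$, the variables $\langle J_{s,j},\mathbb E_{s-j}B_s\rangle$ are martingale differences in $s$, of $L^2$ norm $O(\beta^js^{-1/2})$. In total they contribute $O(t^{-1/2})e_{\mathcal I}$.

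It remains to account for $B_s-\mathbb E_{s-j}B_s$. Replacing the last $j$ iterates in $B_s$ by $W_{s-j}$ shows that this difference is $O(\sum_{l=1}^j\eta_{s-l})$, deterministically. With $\eta_s=0$ for $s<0$, its contribution in $L^2$ is at most a constant times
$$\sum_{j\ge1}\beta^j\sum_{l=1}^j\sum_{s\in\mathcal I}\eta_s\eta_{s-l}\le e_{\mathcal I}\sum_{j\ge1}j\beta^j\Big(e_{\mathcal I}+\sum_{l=1}^j\eta_{t-l}\Big)=\big(O(e_{\mathcal I})+o(1)\big)e_{\mathcal I}.$$

The fourth term is $O(\|B_s\|_F^{3/2})$, so its $L^{4/3}$ norm is $O(s^{-3/4})$. Its weighted sum is $\Delta''$, which has $L^{4/3}$ norm $O(t^{-1/4})e_{\mathcal I}$. This proves (11).

*Step 3: the steps must be small.* Let $t'\le2t$, $e_{\mathcal I}>0$, and $\tilde Y=Y_{\mathcal I}-\mathbb E_tY_{\mathcal I}$. Since $\tilde Y$ is orthogonal to $x_t$,
$$\|\tilde Y\|_{L^2}^2=-\mathbb E\big[\tilde Y(x_{t'}+\Delta'+\Delta'')\big].$$
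Use Cauchy–Schwarz on the first two terms and Hölder's inequality on the third. Dividing by $\|\tilde Y\|_{L^2}$ and using (10) and (11) gives
$$\sigma e_{\mathcal I}\le O(t^{-1/2})+\big(\gamma b+o(1)+O(e_{\mathcal I})\big)e_{\mathcal I}.$$
Hence there is a fixed $\epsilon_0>0$ such that, for large $t$, $e_{\mathcal I}\le\epsilon_0$ implies $e_{\mathcal I}=O(t^{-1/2})$. As $t'$ increases from $t$ to $2t$, the quantity $e_{\mathcal I}$ grows from zero in increments of size $o(1)$. It therefore cannot cross the gap between these two bounds, and $e_{[t,2t)}=O(t^{-1/2})$.

*Step 4: the steps cannot be small.* Let $\mathcal I_j=[2^j,2^{j+1})$ and $\bar e_j=\sum_{l\ge j}e_{\mathcal I_l}$. By Step 3, $\bar e_j=O(2^{-j/2})$. Since $x_t\to0$ in $L^2$,
$$x_{2^j}=Y+\sum_{l\ge j}\Delta_{\mathcal I_l},\qquad Y=\sum_{l\ge j}Y_{\mathcal I_l},$$
with convergence in $L^{4/3}$. The variable $\tilde Y=(\mathbb E_{2^{j+1}}-\mathbb E_{2^j})Y$ is orthogonal to $x_{2^j}$. As in Step 3,
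$$\|\tilde Y\|_{L^2}^2\le\|\tilde Y\|_{L^2}\,(\gamma b+o(1))\,\bar e_j+o(1)\,\bar e_j^{\,2}.$$
With (10), this yields $\sigma e_{\mathcal I_j}\le(\gamma b+o(1))\bar e_j$. Therefore $\bar e_{j+1}\ge\frac34\bar e_j$ for large $j$. Since $\frac34>2^{-1/2}$, this is possible only if $\bar e_j=0$ eventually.

So only finitely many steps are nonzero, and the iterates end exactly at $W_\star$. Because $W_0\ne W_\star$, there is a last $s$ with $\eta_s>0$. Then $\Phi_p(M_s)=(W_s-W_\star)/\eta_s$ is determined by the past. But $M_s$ has an everywhere positive conditional density, and $\Phi_p$ is odd and nonzero. This is a contradiction. ∎

**Theorem 7 (Lower bound for every loss).** *Consider MUD$p$ in the model (1)–(2). Let $\nabla f$ be $L$-Lipschitz, let $\nabla f(W_\star)=0$, and let $W_0\ne W_\star$. For every $\beta\in[0,1)$ and every deterministic schedule,*
$$\limsup_{t\to\infty}\ t\,\mathbb E\|W_t-W_\star\|_F^2\ \ge\ \frac{c\,(1-\beta)^4}{L^2d^6}\,e^{c\Lambda_p},$$
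*where $\Lambda_1=k/r$ and $\Lambda_p$ is given by (8).*

*Proof.* Insert Corollary 4 into Proposition 6. ∎

**Proposition 8 (Muon under the same noise).** *Let $f(W)=\frac12\|W-W_\star\|_F^2$. Muon with $\beta=0$ and $\eta_t=16\sqrt k/(t+1)$ has $K\le1024k^2$, for all $r$, $d$ and $W_0$.*

*Proof.* The mean update $g(D)=\mathbb E\,\Phi(\Xi+D)$ is the gradient of the smooth convex function $\mathbb E\|\Xi+D\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Also $g(0)=0$. By sign symmetry, the Jacobian of $g$ at zero is diagonal in the basis $e_jw^T$, where $w$ runs over an orthonormal eigenbasis of $\Sigma$. If $\Sigma w=\lambda w$, exchangeability of the rows shows that the corresponding entry is
$$\frac{\mathbb E\,(\Xi w)^T(\Xi\Xi^T)^{-1/2}\Xi w}{k\lambda}\ge\mathbb E\Big[\frac{\|\Xi w\|^2}{k\lambda}\,\frac1{\|\Xi\|_F}\Big]\ge(k\operatorname{tr}\Sigma+2\lambda)^{-1/2}\ge\frac1{2\sqrt k}.$$
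The middle step is Jensen's inequality with weight $\|\Xi w\|^2/(k\lambda)$.

Put $\mu=1/(4\sqrt k)$. By smoothness near zero and monotonicity of $g$ along rays, there is $a>0$ such that $\langle D,g(D)\rangle\ge\mu\|D\|_F\min\{\|D\|_F,a\}$ for all $D$.

Let $\mathcal V(D)=\cosh(\|D\|_F/a)-1$. Since $\min\{x,1\}\sinh x\ge\cosh x-1$ for $x\ge0$, we have $\langle\nabla\mathcal V,g\rangle\ge\mu\mathcal V$. The Hessian of $\mathcal V$ has norm at most $(\mathcal V+1)/a^2$. Write $\mathcal V_t=\mathbb E\,\mathcal V(W_t-W_\star)$. Once $\eta_t\sqrt k\le a$, Taylor's theorem gives
$$\mathcal V_{t+1}\le(1-\mu\eta_t)\mathcal V_t+2k\eta_t^2a^{-2}(\mathcal V_t+1).$$
For large $t$, this implies $t(t+1)\mathcal V_{t+1}\le(t-1)t\,\mathcal V_t+512k^2/a^2$. Summing and using $\|D\|_F^2\le2a^2\mathcal V(D)$ completes the proof. ∎

### 4.3 Algorithmic discussion

**Number of passes:** For $r=\lfloor\sqrt k\rfloor$, the choice $\tau=1$ in (8) gives $\Lambda_p\ge\frac12\sqrt k\,(\log k)^{-C_0p}$. For any $r\le\sqrt k$ and large $k$, the choice $\tau=\log^2k$ gives
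$$\Lambda_p\ge\log^2k\qquad\text{whenever}\qquad p\le\frac{\log k}{12C_0\log\log k}.$$
Thus, for such $r$, with $\beta$ and $L$ fixed and $d$ polynomial in $k$, a $1/t$ rate with a polynomial constant requires $\Omega(\log k/\log\log k)$ passes.

**Exact triangular whitening:** The exponentially small gain comes from truncating the iteration. To see this, replace $\Phi_p$ by exact Cholesky whitening. Let $\Pi_j$ project onto the orthogonal complement of $\xi_1,\dots,\xi_j$. Row $i$ of the output is $\Pi_{i-1}\xi_i/\|\Pi_{i-1}\xi_i\|$, and differentiation gives $\gamma=\mathbb E[\|\Pi_iu\|^2/\|\Pi_{i-1}\xi_i\|]$. Write $\xi_j=\Sigma^{1/2}g_j$. Then
$$\|\Pi_iu\|^2\ge\tfrac rd\operatorname{dist}(u,\operatorname{span}\{g_1,\dots,g_i\})^2,\qquad\|\Pi_{i-1}\xi_i\|\le\|g_i\|/\sqrt r.$$
The span is uniformly distributed and independent of $\|g_i\|$, and $i\le d/4$. Hence $\gamma\ge\frac34(r/d)^{3/2}$, which is only polynomially small.

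**Scope:** The training bounds use additive Gaussian noise with independent rows and a fixed row order. They do not cover reshuffled rows, weight decay, or the multiplicative noise of finite minibatches. The bound with momentum is asymptotic in $t$, and no matching upper bound for MUD is proved. The constants are too crude to give predictions at current model widths, so the results do not conflict with the timings of Southworth and Thomas (2026). In one of their large-batch experiments, MUD1 falls behind MUD2 and Muon late in training. That is qualitatively consistent with screening, but the connection has not been tested here.

## 5 Conclusions

Local quadratic convergence of the MUD iteration cannot be extended to a few-pass training guarantee with polynomial constants. Under spiked Gaussian noise, the earlier rows of the momentum matrix screen the dominant features from the later rows. One pass leaves an exponentially small response to the gradient together with a polynomial amount of noise. No deterministic schedule or choice of momentum repairs this, and for $r\le\sqrt k$ no fixed number of passes does either.

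Two questions remain open. One is whether reshuffling the rows at each step restores polynomial guarantees at the cost of a single pass. The other is whether screening persists for power-law noise spectra, where the bulk is no longer well conditioned.
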